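# Decision-Relevant Predictions with Bounded Rewards: Mechanisms and Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who asks experts for conditional predictions wants them stated over the simplest set of outcomes that preserves the decision. Hudson, Sosis, and Petrov (2026) elicit such a set, together with a prediction, from two agents. Their mechanism has unbounded rewards, need not have a subgame perfect equilibrium, and ensures honesty only for the action taken. We give a zero-sum mechanism with bounded rewards in which every Nash equilibrium yields a simplest decision-relevant partition and honest predictions for all actions. It works for any outcome space, decision rule, and simplicity measure. By changing how bets are settled, it achieves any two of bounded rewards, zero-sum rewards, and subgame perfection. We then characterize exactly when all three can hold together. In general this is impossible, even if the report carries an extra label from a finite set. With finitely many outcomes and continuous preferences, two extra integers suffice, and the resulting mechanism tolerates noisy beliefs. With a continuum of outcomes, even integer labels can fail.

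## 1 Introduction

An expert's prediction helps only if it separates the outcomes that matter and is short enough to read. Hudson, Sosis, and Petrov (2026), whom we refer to as HSP, propose letting the expert choose the partition of outcomes. When the underlying probabilities are given, they show that two competing agents will supply the simplest partition that preserves the decision. The harder case is when the agents must supply the probabilities too, since a lie about a probability can make a partition look adequate.

Consider their example of a principal who can keep an old software system or deploy a new one. Four outcomes have utilities $(10,9,5,0)$, a group of outcomes is valued at its average, and ties favor keeping. Suppose the outcomes are equally likely under the old system, and deploying shifts their probabilities by
$$\tfrac{1}{100}(9,\ t-10,\ 0,\ 1-t),\qquad 0\le t\le 1. \tag{1}$$
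For $t>0$, a fully informed principal deploys, and it is enough to say whether the first outcome occurs. At $t=0$, that short prediction is unchanged and still honest, but a fully informed principal keeps the old system.

A mechanism has to reward the same report at every $t>0$ and discourage it at $t=0$, after seeing a single outcome. HSP separate nearby beliefs by dividing the prediction score by the divergence between the two agents' predictions. Rewards then grow without bound as the predictions approach a decision boundary from opposite sides. Such rewards cannot be rescaled to fit a budget or a training objective, so we ask what is possible without them.

### 1.1 Our Contribution

HSP's theorem on jointly eliciting partitions and predictions is their Theorem 3.7. Our first result strengthens it in four ways:

- Rewards lie in $[-3,3]$ and remain zero-sum.
- In every Nash equilibrium (NE), predictions are honest for all actions, including untaken ones.
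- The decision rule and simplicity measure are arbitrary. In particular, we allow entropy, which their Condition 1 excludes, and we drop their convergence assumption, Condition 2.
- Both of their target sets, $\Pi^*$ and $\Pi^{*+}$, are covered. Their theorem is proved for $\Pi^*$.

The main change is that we pay nothing for simplicity directly. The first agent claims that its partition is the simplest, and this claim can be challenged like any other.

HSP also give up subgame perfect equilibrium (SPE) in this setting. We recover it, and determine what doing so costs.

| Mechanism | Bounded | Zero-sum | SPE guaranteed | Read in equilibrium |
|---|---|---|---|---|
| HSP, Theorem 3.7 | no | yes | no | report, second prediction |
| Theorem 3.1(a) | yes | yes | no | report |
| Theorem 3.1(b) | no | yes | yes | report |
| Theorem 3.1(c) | yes | no | yes | report |
| Theorem 3.5 (finite outcomes, tame principal) | yes | yes | yes | report, two integers |

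Theorem 3.3 gives a necessary and sufficient condition for having all three properties with a given amount of communication. It implies that the integers in the last row cannot be replaced by a finite label, and that this row does not extend to continuous outcomes. Finally, Theorem 3.6 relaxes the assumption that the agents have identical beliefs.

### 1.2 Literature Review

Othman and Sandholm (2010) identified the conflict between scoring a single agent's conditional predictions and acting on them deterministically. Chen et al. (2011) resolve it by randomizing the action, and Hudson (2025) by zero-sum competition. We borrow from Hudson the idea of taking a disputed action off the equilibrium path, which makes honesty strict for untaken actions. These papers fix the partition. The problem of eliciting it, and the second opinion and rebuttal moves used below, are due to HSP.

Challenges backed by fines come from Moore and Repullo (1988), and Theorem 3.1(c) adapts their device. Aghion et al. (2009) show that such mechanisms can be fragile under small amounts of private information. Ben-Porath and Lipman (2012) study implementation with hard evidence and transfers, and Banerjee and Chen (2022) use bets when evidence is random. Our agents have no evidence, and the principal sees one outcome of one action. Jackson (1992) criticized mechanisms in which best responses may fail to exist, which is a reason to want an SPE. Reichelstein and Reiter (1988) showed in exchange economies that incentives can require extra messages.

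Our characterization resembles the criterion of Dembo and Peres (1994), who relate hypothesis testing from an infinite sample to countable unions of closed sets. Our construction of such sets is a form of Hausdorff's difference hierarchy, whose definability was studied by Dougherty and Miller (2001). We settle membership in them with the evaluation game of Hintikka (1973), an idea that also underlies AI debate (Irving et al., 2018).

## 2 Model

Let $\mathcal A$ be a finite set of actions with metric $d$ and threshold $\delta>0$, and let $\Omega$ be a measurable space of outcomes. Partitions of $\Omega$ are finite and measurable. We write $\mathcal R_\Pi$ for the refinements of $\Pi$, including $\Pi$ itself.

A *report* $r=(\Pi,P)$ consists of a partition and a distribution $p_a\in\Delta\Pi$ for each action $a$. The decision rule $D(r)\in\mathcal A$ and the simplicity measure $S(r)\in\mathbb R$ are arbitrary functions known to the agents. We write $r\approx r'$ when $d(D(r),D(r'))<\delta$.

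Two risk-neutral agents share a belief $\mu\in(\Delta\Omega)^{\mathcal A}$. The *honest* report on $\Pi$, denoted $\mu_\Pi$, gives each cell its probability under each $\mu_a$. The two notions of an *admissible* partition are
$$\mathcal R_\delta(\mu)=\{\Pi:\ \mu_{\Pi'}\approx\mu_\Pi\text{ for all }\Pi'\in\mathcal R_\Pi\},$$
$$\mathcal R_{\rm final}(\mu)=\{\Pi:\ \text{every }\Pi'\in\mathcal R_\Pi\text{ has some }\Pi''\in\mathcal R_{\Pi'}\text{ with }\mu_{\Pi''}\approx\mu_\Pi\}.$$
If a finest partition $\Pi_\Omega$ exists, the second condition reduces to $\mu_{\Pi_\Omega}\approx\mu_\Pi$, which is HSP's definition. The *targets* $\Pi^*(\mu)$ and $\Pi^{*+}(\mu)$ are the sets of maximizers of $S(\mu_\Pi)$ over $\mathcal R_\delta(\mu)$ and $\mathcal R_{\rm final}(\mu)$ respectively.

Fix either target. A report is *correct* at $\mu$ if it is honest and its partition is in the target. Let $\mathcal M$ be a set of beliefs at each of which the target is nonempty. This is needed for the problem to have a solution, and it is automatic when $\Omega$ is finite. Let $G_r\subseteq\mathcal M$ be the set of beliefs at which $r$ is correct.

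We give $\mathcal M$ the total variation metric
$$\|\mu-\nu\|=\max_{a\in\mathcal A,\ E\subseteq\Omega}\big(\mu_a(E)-\nu_a(E)\big),$$
where the maximum over events is attained by the Hahn decomposition. Closed always means closed in $\mathcal M$. The distance to the empty set is taken to be $1$.

A *mechanism* is a game played in stages, with all earlier stages observed and every play finite. At each stage, one or both agents send messages, or the principal draws a public lottery with finitely many results. A terminal history, or *transcript*, specifies an output report, an action, and for each agent a reward that is a bounded measurable function of the outcome. The mechanism is *bounded* if one bound serves for all transcripts. It is *zero-sum* if the two rewards always sum to zero. Agents may randomize over finitely many messages at each history, so we need no measurability assumptions on $D$ or $S$.

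A mechanism *elicits the target in NE* if, for each $\mu\in\mathcal M$, a pure NE exists and every NE ends with a correct output $r$ and the action $D(r)$ with probability one. Eliciting in SPE is defined in the same way.

## 3 Mechanisms and Results

### 3.1 Eliciting Partitions and Predictions Together

In the *challenge mechanism*, the agents take turns building a chain of reports. Agent 1 opens with any report, which is the output. Each later report must be declared as one of the following types.

- A *simplification* may directly follow the opening report. It must have strictly greater simplicity. We call both opening reports and simplifications *claims*.
- A *second opinion* may directly follow a claim $c$. It is a report $r\not\approx c$ on a refinement of the partition of $c$.
- A *rebuttal* is available only when the target is $\Pi^{*+}$, and may directly follow a second opinion on a claim $c$. It is a report $r\approx c$ on a refinement of the second opinion's partition.

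A chain therefore has at most four reports. Suppose it has length $n$ and ends in $(\Pi,P)$. We call the agent who made this report the *author* and the other agent the *responder*. The responder has three options.

1. **Yield.** The responder pays the author $n-1$, and the principal takes $D(\Pi,P)$. When $n=1$, we call this *accepting*.
2. **Extend** the chain by one report.
3. **Bet.** The responder names an action $a$, a cell $\pi\in\Pi$, and a stake $x>0$. The principal takes $a$ and observes $Y=\mathbf 1_\pi(\omega)-p_{a,\pi}$.

We consider three ways to settle a bet.

- *Quadratic.* We require $x\le1$. The author pays the responder $xY-x^2/2$.
- *Folding.* The author may fold before the action is taken, paying the responder $n$. Otherwise the author pays $xY-n$.
- *Burning.* We require $x\le1$. The responder receives $-(n-1)+xY-x^2/2$, and the author receives $-n$.

The principal never needs to specify $D$, only to evaluate it on the reports in the chain.

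**Theorem 3.1.** *For any $\Omega$, $D$, and $S$, and for either target:*

*(a) With quadratic bets, the challenge mechanism is zero-sum, has rewards in $[-3,3]$, and elicits the target in NE.*

*(b) With folding bets, it is zero-sum and elicits the target in both NE and SPE.*

*(c) With burning bets, it has rewards in $[-5,5]$ whose sum is never positive, and elicits the target in SPE.*

*In all of these equilibria, the opening report is accepted and no payments are made.*

All proofs appear in Appendix A. The idea is that an incorrect report is dishonest, inadmissible, or needlessly complex, and each fault gives the responder a winning move. The gain from betting against a small lie is small. It is still enough, because a lie that goes unchallenged earns no more than the truth.

A bet lets the responder choose the action. HSP's principal instead ranks pairs of an action and a distribution on $\Pi$, with ties broken in a fixed way. The decision $D(\Pi,P)$ is the action in the best pair $(a,p_a)$. Faced with two predictions, their principal takes the action $\mathcal D(P,Q)$ in the best pair offered by either agent.

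We can keep this rule. Let a bet consist of a prediction $Q$ on $\Pi$ and a stake $x\in(0,1]$. The principal takes $a=\mathcal D(P,Q)$, and the bet is settled quadratically with $Y=s(q_a,\omega)-s(p_a,\omega)$, where $s$ is a strictly proper scoring rule with values in $[0,1]$.

**Proposition 3.2.** *Suppose the principal has this form and $S$ depends only on the partition, as in HSP's Theorem 3.7. For either target, the modified mechanism is bounded and zero-sum, and has an NE with a correct opening report. In every NE, the opening report is accepted, its partition $\Pi$ is in the target, the action is $D(\mu_\Pi)$, and the prediction for that action is honest.*

### 3.2 Combining All Three Properties

Each part of Theorem 3.1 gives up one of the three properties. To see whether this is necessary, we must track how much the principal reads, since asking for all of $\mu$ would simplify nothing.

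Let $Z_r$ be the set of transcripts with output $r$ that have positive probability in some SPE at some belief in $\mathcal M$. If $|Z_r|\le1$, the transcript contains nothing beyond the report. We say that a mechanism has *finite overhead* if every $Z_r$ is finite, and *countable overhead* if every $Z_r$ is countable. The latter allows any finite string of additional text.

**Theorem 3.3.** *Fix a set of labels $K_r$ for each report $r$. The following are equivalent.*

*(i) Some bounded zero-sum mechanism elicits the target in SPE with $|Z_r|\le|K_r|$ for all $r$.*

*(ii) There are closed sets $C_{r,k}\subseteq G_r$, indexed by reports $r$ and labels $k\in K_r$, whose union is $\mathcal M$.*

*When these hold, the mechanism can be chosen to elicit the target in NE as well.*

For necessity, the value of every subgame of a bounded zero-sum mechanism is continuous in $\mu$. A transcript that is optimal along a sequence of beliefs is then also optimal at the limit.

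For sufficiency, write $m=(r,k)$ and $\rho_m(\nu)=\operatorname{dist}(\nu,C_m)$. The *demand mechanism* runs as follows.

1. Agent 1 sends $m=(r,k)$. The output is $r$.
2. Agent 2 either accepts, ending the game with no payments, or demands an amount $x\in(0,\frac12]$.
3. Agent 1 either pays $x$, ending the game, or names a belief $\nu\in\mathcal M$.
4. Agent 2 names an action $a$ and an event $E$. The principal takes $a$, and agent 1 pays agent 2
$$\rho_m(\nu)+\mathbf 1_E(\omega)-\nu_a(E)-x. \tag{2}$$

If the game ends without the bet in step 4, the principal takes $D(r)$.

Condition (ii) can fail even for expected utility maximizers. The next result applies to all mechanisms, including those designed with full knowledge of $D$.

**Theorem 3.4.** *Let $S(\Pi,P)=-|\Pi|$, let $d$ be the discrete metric with $\delta=\frac12$, and let $\mathcal M$ contain every belief with a nonempty target.*

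*(a) For the principal in the software example, no bounded zero-sum mechanism with finite overhead elicits either target in SPE.*

*(b) There is an expected utility maximizer with two actions and $\Omega=[0,1]$ for whom no bounded zero-sum mechanism with countable overhead elicits $\Pi^*$ in SPE.*

### 3.3 Eliciting with Two Extra Integers

The remaining case is countable overhead with finite $\Omega$. Let $\mathcal M=(\Delta\Omega)^{\mathcal A}$. We would also like to remove the term $\rho_m$ from (2), since computing it requires a full description of $D$.

**Condition 1 (tameness).** *For all $\Pi$, $\Pi'$, and $a$, the sets $\{\mu:D(\mu_\Pi)=a\}$ and $\{\mu:S(\mu_\Pi)\ge S(\mu_{\Pi'})\}$ are finite Boolean combinations of closed sets.*

This holds whenever the principal maximizes scores that are continuous in $P$, breaks ties in a fixed order, and has a simplicity measure that is continuous in $P$. It covers expected utility maximizers and judges that pick the largest of several continuous logits, with either cardinality or entropy.

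For a report $r$, define $H_0=G_r$ and $H_{i+1}=\overline{H_i}\setminus H_i$. For integers $j,k\ge0$, let
$$C_{r,j,k}=\{\nu\in H_{2j}:\ \|\nu-\nu'\|\ge2^{-k}\text{ for all }\nu'\in H_{2j+1}\}. \tag{3}$$
The statement $\nu\in C_{r,j,k}$ can be written out as a finite formula. We expand $\nu\in H_{i+1}$ as
$$\nu\notin H_i\ \text{ and }\ \forall\epsilon>0\ \exists\nu'\ \big(\|\nu-\nu'\|<\epsilon\text{ and }\nu'\in H_i\big),$$
and we expand $\nu\in H_0$ using the definition of a correct report. The atomic statements are distance comparisons and statements of the forms $\nu_\Pi=r$, $S(\nu_\Pi)\ge S(\nu_{\Pi'})$, and $\nu_\Pi\approx\nu_{\Pi'}$.

In a *contest* over a formula, the defender chooses at each "exists" and "or", the opponent chooses at each "for all" and "and", and a negation swaps their roles. Play ends at a single atomic statement, which the principal checks. The current defender wins if and only if it is true.

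The *demand mechanism with contests* uses the sets (3) and changes step 4 in two ways. The term $\rho_m(\nu)$ is dropped from (2). In addition, agent 2 may forgo the bet and contest the statement $\nu\in C_m$, with agent 1 defending. The loser of a contest pays the winner $1$.

**Theorem 3.5.** *Let $\Omega$ be finite and let Condition 1 hold. For either target, the demand mechanism with contests is zero-sum, has rewards in $[-\frac32,\frac32]$, and elicits the target in both NE and SPE. In equilibrium, agent 1 sends a correct report and two integers, and agent 2 accepts. The mechanism accesses $D$ only by evaluating it, at most three times in any play and once in equilibrium.*

*If the target is constant on the open ball of radius $\gamma\le1$ around $\mu$, there is an SPE with $j=0$ and $k=\lceil\log_2(1/\gamma)\rceil$. Such a ball exists for an open dense set of beliefs.*

The integer $k$ states a margin of safety, while $j$ is needed only at ties. Agent 1 is free to understate the margin, but a label of $O(\log\log(1/\gamma))$ bits is available however large $\Omega$ is.

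### 3.4 Allowing Noisy Beliefs

Now suppose that $\mu$ and two private signals are drawn from a common prior with countable support. Given these and the action $a$, the outcome is drawn from $\mu_a$. Agent $i$ sees only its own signal, from which it can form an estimate $\mu^i\in\mathcal M$ with $\mathbb E\|\mu^i-\mu\|\le\eta$. The signals may be correlated in any way. An *$\epsilon$-equilibrium* is a strategy profile in which neither agent can raise its ex ante expected reward by more than $\epsilon$.

**Theorem 3.6.** *In the demand mechanisms of Theorems 3.3 and 3.5, a $2\eta$-equilibrium exists, and the output $r$ of every $\epsilon$-equilibrium satisfies*
$$\mathbb E\operatorname{dist}(\mu,G_r)\le5\eta+4\epsilon.$$

So the output is, on average, exactly correct for a belief close to the true one. In particular, suppose the target is constant within distance $\gamma\le 1$ of each belief in the prior's support. By Markov's inequality, the output partition is then in the true target with probability at least $1-(5\eta+4\epsilon)/\gamma$.

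## 4 Extensions

Settling a bet can require an action that the principal dislikes. This never happens in the equilibria of Theorems 3.1, 3.3, and 3.5, and it can be made rare under any play. Fix $\theta\in(0,1]$, and after agent 2's first move, replace that move by acceptance with probability $1-\theta$. Acceptance pays zero, so this multiplies expected rewards by $\theta$ and preserves those three elicitation results. Theorem 3.6 holds with $\epsilon/\theta$ in place of $\epsilon$ in the bound. The principal now takes $D(r)$ with probability at least $1-\theta$, whatever the agents do.

Our mechanisms limit what the principal reads in equilibrium. Disputes can last more rounds than those of HSP, and as in their mechanisms, can involve arbitrarily fine predictions. It would be useful to know which decision rules allow short disputes as well. Theorem 3.6 also treats only agents whose information is nearly complete, and leaves open how to combine the knowledge of agents who understand different parts of $\Omega$.

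## Appendix A: Proofs

Throughout, a *payoff* is a reward in expectation over the outcome.

Fix $\mu$. We say that a chain *stands* if its last report is honest and none of its one-report extensions stands. This is well defined because chains have length at most four.

**Lemma A.1.** *The chain consisting of an opening report $r$ stands if and only if $r$ is correct.*

*Proof.* We first show that an honest claim $\mu_\Pi$ has a standing second opinion exactly when $\Pi$ is inadmissible.

For the target $\Pi^*$, a second opinion has no extensions, so it stands exactly when it is honest. An honest second opinion exists exactly when $\Pi\notin\mathcal R_\delta(\mu)$.

For the target $\Pi^{*+}$, a rebuttal stands exactly when it is honest. So there is a standing second opinion on $\Pi'\in\mathcal R_\Pi$ exactly when $\mu_{\Pi''}\not\approx\mu_\Pi$ for all $\Pi''\in\mathcal R_{\Pi'}$, including $\Pi''=\Pi'$. Such a $\Pi'$ exists exactly when $\Pi\notin\mathcal R_{\rm final}(\mu)$.

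It follows that a simplification stands exactly when it is honest and its partition is admissible. The opening report therefore stands exactly when it is honest, its partition is admissible, and no honest report on an admissible partition is simpler. ∎

**Proof of Theorem 3.1.** The claims about the range and sum of rewards follow from $1\le n\le4$ and $|Y|\le1$.

For a bet on $(a,\pi)$, let $y=\mathbb EY=\mu_a(\pi)-p_{a,\pi}$. If the last report is honest, then $y=0$ for every bet. If it is dishonest, then some bet has $y\in(0,1]$, since for each action these differences sum to zero over the cells.

*Nash equilibria in (a) and (b).* Define the *candid* strategy as follows.

- Open with a correct report.
- Yield to a standing chain.
- If the last report is dishonest, make a bet with $y>0$. Use the stake $x=y$ for quadratic bets and $x=2n/y$ for folding bets.
- If the last report is honest but the chain does not stand, make a standing extension.
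- When facing a folding bet, fold exactly when $xy-n>n$.

We claim that, whatever the opponent does, a candid agent's payoff is strictly positive in two situations:

1. It is the responder at a chain that does not stand.
2. It is the author of a standing chain, unless $n=1$ and the opponent accepts.

We use downward induction on $n$. In situation 1, a candid bet earns $y^2/2$ under quadratic settlement. Under folding settlement it earns $n$, whether or not the author folds. A candid extension leads to situation 2 with a chain of length at least two. In situation 2, a yield with $n\ge2$ pays the agent $n-1>0$. A bet has $y=0$, and pays the agent $x^2/2$ or $n$. An extension does not stand, and so leads to situation 1. This proves the claim.

By the claim and Lemma A.1, each agent guarantees at least zero by being candid. The game is zero-sum, so the candid profile is an NE and every NE gives both agents zero.

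Now take any NE. If agent 1 opened incorrectly with positive probability, agent 2 could earn a positive amount by being candid. So the opening is correct. If agent 2 failed to accept with positive probability, agent 1 could earn a positive amount by keeping its opening and continuing candidly. So the opening is accepted.

*Subgame perfection in (b).* Under candid play, the responder at a chain of length $n$ receives $-(n-1)$ if the chain stands and $n$ otherwise. The horizon is finite, so it suffices to check deviations at a single history.

The folding decision is optimal by construction. At a standing chain, betting gives $-n$ and extending gives $-(n+1)$, both worse than yielding. At any other chain, a bet gives $\min(n,xy-n)$, an extension gives $n$ or $-(n+1)$, and yielding gives $-(n-1)$. None of these exceeds $n$. Finally, a correct opening gives $0$ and an incorrect one gives $-1$. So the candid profile is an SPE. Every SPE is an NE, so (b) follows.

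*Part (c).* We show by downward induction that the subgame at a chain of length $n$ has a pure SPE, and that in every SPE of this subgame:

- if the chain stands, the responder yields;
- if it does not stand, the author receives $-n$.

Yielding gives the responder $-(n-1)$, and a bet gives $-(n-1)+xy-x^2/2$. By induction, a standing extension gives the responder $n$ and the current author $-n$. Any other extension gives the responder $-(n+1)$.

If the chain stands, then $y=0$ for all bets and no extension stands, so yielding is uniquely optimal. If some extension stands, then the standing extensions are exactly the optimal moves, since a bet gives at most $\frac12<n$. In the remaining case, the last report is dishonest and no extension stands. The optimal moves are then the bets that maximize $y$ over the finitely many pairs $(a,\pi)$ and set $x=y$. An optimal move exists in every case, and in the last two cases the author receives $-n$. This completes the induction.

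By Lemma A.1, a correct opening is accepted and gives agent 1 zero, while any other opening gives $-1$. This proves (c). ∎

**Proof of Proposition 3.2.** Again let $y=\mathbb EY\in[-1,1]$. Call a report *safe* if every bet against it has $y\le0$. Honest reports are safe because $s$ is proper.

Suppose $(\Pi,P)$ is safe. Let $Q$ be the honest prediction on $\Pi$, and let $a=\mathcal D(P,Q)$. By strict propriety, $p_a=q_a$. The best pair offered by either agent is therefore offered by both, so $D(\Pi,P)=D(\mu_\Pi)=a$. Thus a safe report is honest for its chosen action, and has the same decision and simplicity as $\mu_\Pi$.

Now replace "honest" by "safe" in the definitions of standing and of the candid strategy. The permitted extensions depend only on the partitions, decisions, and simplicities in the chain. So the proof of Lemma A.1 shows that an opening stands exactly when it is safe and its partition is in the target.

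The proof of Theorem 3.1(a) uses only two facts about bets, and both still hold. Every bet against a safe report has payoff $xy-x^2/2<0$, and some bet against an unsafe report has payoff $y^2/2>0$. Hence the candid profile is an NE, and in every NE the opening stands and is accepted. ∎

**Proof of Theorem 3.3.** *(i) implies (ii).* Let rewards lie in $[-B,B]$. For a history $h$, let
$$V_h(\mu)=\sup_{\sigma_1}\inf_{\sigma_2}U_h(\sigma_1,\sigma_2;\mu),$$
where $U_h$ is agent 1's payoff in the subgame at $h$. For fixed strategies, $U_h$ is $2B$-Lipschitz in $\mu$, so $V_h$ is too. We treat an agent who does not move at a stage as having a single message.

Fix $\mu$ and a pure SPE $\sigma$. Since the game is zero-sum, $\sigma$ gives agent 1 the payoff $V_h(\mu)$ in every subgame. So at a lottery, $V_h(\mu)$ is the expectation of the next value. At a message stage, $\sigma$ selects a saddle point of
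$$(m_1,m_2)\mapsto V_{h m_1m_2}(\mu), \tag{4}$$
with value $V_h(\mu)$. All saddle points of (4) have this same value.

Conversely, any pure profile that selects a saddle point of (4) at every message stage is an SPE. To see this, note that by König's lemma any pair of strategies generates a finite tree of plays from $h$. If agent 1 follows the profile, the expected value of $V$ does not decrease along this tree. If agent 2 follows it, the expected value does not increase. At the leaves, $V$ is agent 1's payoff. So each agent secures its value in every subgame, and neither can gain by deviating.

For a transcript $z$, let $C_z$ be the set of beliefs at which the messages at every stage of $z$ form a saddle point of (4). This set is closed, since it is defined by weak inequalities between continuous functions. These sets cover $\mathcal M$, because $\mu\in C_z$ for any $z$ reached by a pure SPE at $\mu$.

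Suppose $\mu\in C_z$, and let $r$ be the output of $z$. Take a pure SPE at $\mu$, and change its messages at the prefixes of $z$ to those of $z$. The new profile still selects saddle points everywhere, so it is an SPE, and it reaches $z$ with positive probability. Hence $\mu\in G_r$ and $z\in Z_r$.

The closed sets $C_z\subseteq G_r$ with $z\in Z_r$ therefore cover $\mathcal M$. Indexing them by elements of $K_r$, and assigning the empty set to unused labels, gives (ii).

*(ii) implies (i).* The demand mechanism is zero-sum with rewards in $[-2,2]$. We solve it backward, writing $\rho=\rho_m(\mu)\in[0,1]$.

At step 4, agent 2 has an optimal bet, with payoff $\rho_m(\nu)+\|\mu-\nu\|-x$. Since $\rho_m$ is 1-Lipschitz, this is at least $\rho-x$, with equality at $\nu=\mu$. So agent 1 has an optimal move at step 3, and a demand of $x$ is worth
$$\min(x,\ \rho-x) \tag{5}$$
to agent 2. If $\rho>0$, the optimal move at step 2 is to demand $\rho/2$. If $\rho=0$, every demand has negative value, so accepting is uniquely optimal. In both cases the opening $m$ is worth $-\rho_m(\mu)/2$ to agent 1. Because the sets cover $\mathcal M$, some opening attains the maximum value of zero. So a pure SPE exists, and the game has value zero.

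Every NE then gives both agents zero. Agent 2 can secure $\rho_m(\mu)/2$ after each opening, so every opening used in an NE has $\rho_m(\mu)=0$. As $C_m$ is closed, this means $\mu\in C_m\subseteq G_r$. After such an opening, agent 1 can secure $x>0$ against any demand $x$, so agent 2 accepts with probability one. Every equilibrium transcript thus consists of a correct report, a label in $K_r$, and acceptance. ∎

**Proof of Theorem 3.4.** *Part (a).* Number the outcomes $1$ to $4$. Let $\mu^t$ be the belief described by (1), and let $w=(9,t-10,0,1-t)$. Given the honest report on $\Pi$, the principal deploys exactly when
$$g(\Pi)=\sum_{\pi\in\Pi}w(\pi)\,\bar v(\pi)>0,$$
where $\bar v(\pi)$ is the average utility in $\pi$. The trivial partition has $g=0$. The partition $1|234$ and its four strict refinements have
$$g(1|234)=48,\qquad g(1|23|4)=20+7t,\qquad g(1|24|3)=49.5,$$
$$g(1|2|34)=2.5+6.5t,\qquad g(1|2|3|4)=9t.$$
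So for $t>0$, under either notion of admissibility, every admissible partition leads to deploying and $1|234$ is admissible. The target then consists of two-cell partitions with $g>0$.

For a two-cell partition, $g$ has the sign of $w(E)$, where $E$ is the cell with the higher average utility. There are seven cases:

| $E$ | 1 | 2 | 12 | 13 | 23 | 123 | 124 |
|---|---|---|---|---|---|---|---|
| $w(E)$ | $9$ | $t-10$ | $t-1$ | $9$ | $t-10$ | $t-1$ | $0$ |

Only $1|234$ and $13|24$ have $g>0$. The honest reports $r$ and $r'$ on these two partitions do not depend on $t$. Hence no other report is correct at any $\mu^t$ with $t\in(0,1]$.

Suppose a mechanism with finite overhead exists. By Theorem 3.3, finitely many closed subsets of $G_r\cup G_{r'}$ cover $\{\mu^t:t\in(0,1]\}$. One of them contains the limit $\mu^0$. But $r$ and $r'$ both lead to deploying, whereas full information at $\mu^0$ leads to keeping. So neither is correct at $\mu^0$, a contradiction.

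*Part (b).* Let $\lambda$ be Lebesgue measure on $[0,1]$. A safe action has utility $\frac23$, and a risky action has utility $\omega$. The principal spreads probability uniformly within cells, and so values the risky action at
$$W=\sum_{\pi:\,\lambda(\pi)>0}\frac{p_{{\rm risky},\pi}}{\lambda(\pi)}\int_\pi\omega\,d\omega$$
plus a contribution from null cells, which will be zero for the beliefs below. The risky action is taken exactly when its value is at least $\frac23$.

Let $X$ be the set of nondecreasing probability densities on $[0,1]$ with mean $\frac23$. It contains the density $2\omega$ and is closed in $L^1$, so it is a nonempty complete metric space. Fix any distribution for the safe action, and identify $f\in X$ with the belief that has density $f$ under the risky action. The metric on beliefs is then half the $L^1$ distance.

For the honest report on $\Pi$, expanding the product gives
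$$\frac23-W=\sum_{\pi:\,\lambda(\pi)>0}\frac1{2\lambda(\pi)}\int_\pi\int_\pi(\omega-\omega')\big(f(\omega)-f(\omega')\big)\,d\omega\,d\omega'.$$
The integrand is nonnegative. So the risky action is taken exactly when $f$ is almost everywhere constant on each cell.

Let $X_\ell$ be the set of $f\in X$ that take at most $\ell$ values outside a null set, and let $F=\bigcup_\ell X_\ell$. Let $r_0$ be the unique report on the trivial partition, which leads to the safe action.

- If $f\notin F$, every partition leads to the safe action, so $r_0$ is the only correct report.
- If $f\in F$, the partition into level sets of $f$ and all its refinements lead to the risky action. So the target is nonempty and $r_0$ is incorrect.

In particular, $X\subseteq\mathcal M$.

Each $X_\ell$ is closed. Indeed, $L^1$ convergence implies convergence in distribution under $\lambda$, and a weak limit of distributions supported on at most $\ell$ points is supported on at most $\ell$ points. Each $X_\ell$ also has empty interior in $X$, since $(1-\epsilon)f(\omega)+2\epsilon\omega$ is strictly increasing and lies in $X$.

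The union $F$ is dense in $X$. Averaging $f$ over ever finer dyadic intervals gives nondecreasing step densities that converge to $f$ in $L^1$. By the identity above, their means are at most $\frac23$, and these means converge to $\frac23$. Mixing in a vanishing amount of the uniform density on $[\frac12,1]$ restores the mean to $\frac23$.

Suppose a mechanism with countable overhead exists. By Theorem 3.3, $X\setminus F$ is covered by countably many closed subsets of $G_{r_0}$. Each of these misses the dense set $F$, so its intersection with $X$ is nowhere dense in $X$. Together with the sets $X_\ell$, they express $X$ as a countable union of nowhere dense sets. This contradicts the Baire category theorem. ∎

**Lemma A.2.** *If $G_r$ is a Boolean combination of closed sets $F_1,\dots,F_N$, then the sets $C_{r,j,k}$ in (3) are closed and their union is $G_r$.*

*Proof.* We have $\overline{H_{i+1}}\subseteq\overline{H_i}=H_i\cup H_{i+1}$, and hence $H_{i+2}\subseteq H_i$. So $H_i$ is contained in $G_r$ for even $i$ and is disjoint from $G_r$ for odd $i$. In particular, $C_{r,j,k}\subseteq G_r$.

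A limit of points of $C_{r,j,k}$ lies in $H_{2j}\cup H_{2j+1}$, and is at distance at least $2^{-k}$ from every point of $H_{2j+1}$. It therefore lies in $C_{r,j,k}$, so this set is closed.

Next, we show by induction that each $\nu\in H_i$ belongs to at least $i$ of the sets $F_1,\dots,F_N$. Given $\nu\in H_{i+1}$, choose $\nu'\in H_i$ so close to $\nu$ that every $F_\ell$ containing $\nu'$ also contains $\nu$. Exactly one of $\nu$ and $\nu'$ is in $G_r$, so they cannot belong to the same collection of sets $F_\ell$. Thus $\nu$ belongs to strictly more of them than $\nu'$ does, which completes the induction. It follows that $H_i$ is empty for $i>N$.

Finally, given $\nu\in G_r$, take the largest $j$ with $\nu\in H_{2j}$. Then $\nu\notin H_{2j+1}\cup H_{2j+2}=\overline{H_{2j+1}}$, so $\nu\in C_{r,j,k}$ for large $k$. ∎

**Proof of Theorem 3.5.** For $r=(\Pi,P)$, the set $G_r$ is the intersection of the closed set $\{\nu:\nu_\Pi=r\}$ with the set of beliefs whose target contains $\Pi$. There are finitely many partitions and actions, so by Condition 1, $G_r$ is a finite Boolean combination of closed sets. By Lemma A.2, the sets $C_m$ with $m=(r,j,k)$ are closed subsets of $G_r$ that cover $\mathcal M$. They are compact because $\mathcal M$ is.

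Consider a contest. By induction on the formula, every subgame has a pure SPE, in which the current defender wins exactly when the current formula is true. Optimal moves exist because only two payoffs are possible.

At step 4, agent 2's optimal payoff is therefore as follows.

- If $\nu\in C_m$, contesting gives $-1$, so the optimum is the best bet, worth $\|\mu-\nu\|-x\ge-\frac12$.
- If $\nu\notin C_m$, contesting gives $1$, which exceeds the value of any bet.

If $C_m$ is nonempty, the best belief for agent 1 to name is a point of $C_m$ nearest to $\mu$, which exists by compactness. A demand is then worth (5). If $C_m$ is empty, agent 1 pays $x=\min(x,1-x)$, which again equals (5). The analysis following (5) now applies unchanged, and gives elicitation in both NE and SPE.

Agent 2's reward from a bet lies in $[-\frac32,1]$, and all other rewards lie in $[-1,1]$. The principal evaluates $D$ at most twice to check an atomic statement, and at most once to choose the action.

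Suppose the target is constant on the open ball $U$ of radius $\gamma$ around $\mu$, and let $r=(\Pi,P)$ be correct at $\mu$. Then $G_r\cap U=\{\nu:\nu_\Pi=r\}\cap U$ is closed in $U$, so $H_1\cap U$ is empty. Hence $\mu\in C_{r,0,k}$ whenever $2^{-k}\le\gamma$, and $(r,0,k)$ is an optimal opening.

Finally, the target is locally constant away from the boundaries of the finitely many closed sets in Condition 1. Each of these boundaries is closed and nowhere dense, so the complement of their union is open and dense. ∎

**Proof of Theorem 3.6.** In both mechanisms, the payoff at a fixed transcript is 1-Lipschitz in the belief, since the reward depends on the outcome only through $\mathbf 1_E(\omega)$. Let $\tau_i$ be the strategy in which agent $i$ plays its part of a pure SPE for the common belief $\mu^i$.

Every transcript consistent with $\tau_1$ gives agent 1 a nonnegative payoff when evaluated at $\mu^1$. So $\tau_1$ guarantees an ex ante payoff of at least $-\eta$ against any strategy.

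Every transcript that is consistent with $\tau_2$ and opens with $m$ gives agent 2 at least $\rho_m(\mu^2)/2$ when evaluated at $\mu^2$. Since $\rho_m$ is 1-Lipschitz, $\tau_2$ gives an ex ante payoff of at least
$$\tfrac12\mathbb E\rho_m(\mu^2)-\eta\ \ge\ \max\big(-\eta,\ \tfrac12\mathbb E\rho_m(\mu)-\tfrac32\eta\big).$$

Under $(\tau_1,\tau_2)$, each agent receives at least $-\eta$ and can obtain at most $\eta$ by deviating. So this profile is a $2\eta$-equilibrium.

Now take any $\epsilon$-equilibrium, with payoffs $u_1$ and $u_2$. A deviation by agent 2 does not change the joint distribution of $(\mu,m)$. Comparing each agent's payoff with that from deviating to $\tau_i$ gives
$$0=u_1+u_2\ \ge\ (-\eta-\epsilon)+\big(\tfrac12\mathbb E\rho_m(\mu)-\tfrac32\eta-\epsilon\big).$$
Thus $\mathbb E\rho_m(\mu)\le5\eta+4\epsilon$. Since $C_m\subseteq G_r$, we have $\operatorname{dist}(\mu,G_r)\le\rho_m(\mu)$, which gives the bound. ∎
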